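\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\fu}{\overline{f}}
\newcommand{\fl}{\underline{f}}
\newcommand{\cmax}{\overline{c}}
\newcommand{\cmin}{\underline{c}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{A Simpler Proof for Approximate Strategic Curtailment in Radial Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An aggregator of renewable generation can raise electricity prices by withholding part of its output. Azizan Ruhi, Dvijotham, Chen and Wierman showed that its profit maximization problem on an $n$-bus radial network can be solved, up to an error $\epsilon$ in the objective and in each constraint, in time $O(n\epsilon^{-9})$, or $O(n\epsilon^{-6})$ on a feeder line. We give a simpler, self-contained proof that yields $O(n\epsilon^{-3})$ in both cases, for $0<\epsilon\le1$, and returns an objective value no smaller than the optimum. As in the original, the line limits and the optimum are finite. The hidden constant depends only on the maximum degree, the largest line limit and the spread of the offer prices.
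\end{abstract}

\begin{IEEEkeywords}
Aggregators, strategic curtailment, locational marginal price (LMP), radial networks, dynamic programming.
\end{IEEEkeywords}

\section{Introduction}

Aggregators bring large fleets of small renewable generators to the electricity market. A system operator has little means of checking how much power such a fleet could have produced, so an aggregator may quietly hold some back in order to sell the rest at a higher price.

Finding the most profitable way to do this is a bilevel problem, because the prices are dual variables of the operator's dispatch program. The main theorem of \cite[Theorem~4]{ruhi} states that the problem can be solved approximately on radial networks. An $\epsilon$-accurate solution can be found in time $O(n\epsilon^{-9})$, and in time $O(n\epsilon^{-6})$ if the network is a path, with constants that depend on the network data.

The proof in \cite{ruhi} inserts dummy buses to make the tree binary, rewrites the optimality conditions as bilinear inequalities, and assumes a bound on the prices. It then discretizes price, flow and curtailment, estimates the resulting errors in the constraints and in the objective, and runs a dynamic program over triples of three-dimensional states. This paper shows that much of this can be omitted.

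\subsection{Summary of Contributions}

We keep the plan of \cite{ruhi}, a grid followed by dynamic programming, and make three changes.

First, we round each price \emph{upward}, on a grid that passes through the offer at its own bus. The profit then cannot fall, so there is no objective error to estimate. A zero multiplier stays zero, so one estimate covers all complementarity conditions in their original form. Curtailments are never discretized.

Second, we delete leaves one at a time. A single update rule handles every tree, with no reduction to binary trees and no separate case for paths. The running time becomes $O(n\epsilon^{-3})$ for $0<\epsilon\le 1$, with a constant that depends only on the maximum degree, the largest line limit and the spread of the offers (Theorem~\ref{thm:main}).

Third, we prove the price bound that \cite{ruhi} assumes. If the optimal profit is finite, every price may be taken to be one of the offers.

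\subsection{Related Work}

Our argument draws on three areas, but uses no result from them without proof.

\paragraph*{Prices in congested networks}
The model, the notion of accuracy and the theorem being reproved are due to \cite{ruhi}. It is well known that in a lossless radial network prices differ only across saturated lines (see \cite{como} for a related statement), and that they are set by marginal offers. Lemma~\ref{lem:price} is the form of this folklore that we need. Its proof applies a monotone map to the dual variables, a device familiar from threshold rounding for minimum cuts.

\paragraph*{Discretization on sparse networks}
Bienstock and Mu\~noz \cite{bienstock} treat polynomial optimization on networks of bounded treewidth, and Dvijotham et al.\ \cite{dvijotham} treat optimal power flow on trees. Solutions that are nearly feasible and super-optimal already appear in this line of work. Both papers split vertices of high degree and control the discretization error of nonlinear constraints. The special form of the curtailment problem allows a more direct argument.

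\paragraph*{Dynamic programming on trees}
Leaf deletion is classical variable elimination \cite{bertele}. Absorbing the children of a vertex one at a time, while recording a running total, is standard for partition and knapsack problems on trees \cite{lukes,johnson}.

\section{System Model}

We use the model of \cite{ruhi} on a tree with buses $1,\dots,n$. Number the buses so that each $j\ge2$ has a parent $\pi(j)<j$. Line $j$ carries the flow $f_j$ from $j$ to $\pi(j)$ and has finite limits $\fl_j\le\fu_j$. With $B$ the incidence matrix and $f_1=0$, the net outflow of bus $i$ is
\[
(Bf)_i=f_i-\sum_{j:\,\pi(j)=i}f_j .
\]

Bus $i$ has generation $p_i$, load $d_i$ and offer price $c_i$. The aggregator owns an amount $p_i^a\ge0$ of this generation, possibly none, and curtails $\alpha_i\in[0,p_i^a]$. The operator may adjust the generation by an amount in $[\underline{\Delta p}_i,\overline{\Delta p}_i]$. We abbreviate
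\begin{gather*}
u_i=(Bf)_i+\alpha_i,\\
a_i=p_i-d_i+\underline{\Delta p}_i,\qquad b_i=p_i-d_i+\overline{\Delta p}_i .
\end{gather*}
Given $\alpha$, the operator minimizes $c^TBf$ subject to $a\le u\le b$ and $\fl\le f\le\fu$. The multipliers of these constraints are $\lambda^-,\lambda^+$ and $\mu^-,\mu^+$, respectively. On a tree every flow vector is realizable, so the range constraint of \cite{ruhi} and its multiplier $\nu$ are absent.

\begin{definition}
The \textbf{locational marginal price} at bus $i$ is $\lambda_i=c_i+\lambda_i^+-\lambda_i^-$.
\end{definition}

\section{The Problem of the Aggregator}

Let $\gamma_0$ be the aggregator's revenue without curtailment, a constant. The aggregator maximizes its \emph{curtailment profit} $\gamma$ over the points $(\alpha,f,\lambda^\pm,\mu^\pm)$ that satisfy the operator's KKT conditions:
\begin{subequations}\label{P}
\begin{align}
&\text{maximize}\quad \gamma=\sum_{i=1}^n\lambda_i\,(p_i^a-\alpha_i)-\gamma_0\\
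&\text{subject to}\notag\\
&\quad 0\le\alpha\le p^a,\qquad \lambda^\pm\ge0,\qquad\mu^\pm\ge0,\label{sign}\\
&\quad a_i\le u_i\le b_i,\label{busP}\\
&\quad \lambda_i^-(u_i-a_i)=0,\quad \lambda_i^+(b_i-u_i)=0,\label{busC}\\
&\quad \fl_j\le f_j\le\fu_j,\label{lineP}\\
&\quad \mu_j^-(f_j-\fl_j)=0,\quad \mu_j^+(\fu_j-f_j)=0,\label{lineC}\\
&\quad \mu_j^+-\mu_j^-=\lambda_{\pi(j)}-\lambda_j,\label{stat}
\end{align}
\end{subequations}
for all buses $i$ and lines $j$. This is the aggregator's program of \cite{ruhi}, written out for a tree.

Let $\gamma^*$ be its optimal value. We assume that $\gamma^*$ is finite, since otherwise there is nothing to approximate. This holds in \cite{ruhi}, where the market clears at $\alpha=0$ and the prices are assumed bounded.

\section{Optimizing Profit in Radial Networks}\label{sec:alg}

We first recall the notion of approximation, and then state the theorem and describe the algorithm.

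\begin{definition}[\cite{ruhi}]
A point $(\alpha,f,\lambda^\pm,\mu^\pm)$ is an \textbf{$\epsilon$-accurate solution} if it violates no constraint of \eqref{P} by more than $\epsilon$ and has $\gamma\ge\gamma^*-\epsilon$.
\end{definition}

As in the proof in \cite{ruhi}, the profit is evaluated at the point's own prices. These need not be the exact market prices for its curtailment $\alpha$.

Let $D\ge1$ bound the number of lines at a bus, and let $F\ge0$ bound all $|\fl_j|$ and $|\fu_j|$. Put $\cmin=\min_ic_i$, $\cmax=\max_ic_i$ and $C=\cmax-\cmin$. Running time counts arithmetic operations and comparisons. The following theorem is proven in the Appendix.

\begin{theorem}\label{thm:main}
Consider an $n$-bus radial network with finite line limits and finite $\gamma^*$, and let $0<\epsilon\le1$. An $\epsilon$-accurate solution of \eqref{P}, which moreover has $\gamma\ge\gamma^*$, can be computed in time $Kn(1/\epsilon)^3$, where
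\[
K=O\big(D^3(C+1)^3(F+1)^2\big).
\]
In particular, the time is at most $Kn(1/\epsilon)^9$ on every radial network and at most $Kn(1/\epsilon)^6$ on a feeder line.
\end{theorem}

The algorithm uses the following grids for prices, line flows and net outflows, where $\delta=\epsilon/(D(C+1))$:
\begin{gather*}
\Lambda_i=(c_i+\epsilon\Z)\cap[\cmin,\cmax+\epsilon],\\
Y=\delta\Z\cap[-F,F],\qquad X=\delta\Z\cap[-DF,DF].
\end{gather*}
For a real number $z$, write $z_\pm=\max(\pm z,0)$.

\begin{definition}
A \textbf{grid solution} is a point with $f_j\in Y$, $\lambda_i\in\Lambda_i$ and $\lambda_i^\pm=(\lambda_i-c_i)_\pm$ for all $i,j$ that satisfies \eqref{sign} exactly and \eqref{busP}--\eqref{stat} to within $\epsilon$.
\end{definition}

Our goal is a grid solution of maximum profit. Once prices and flows are fixed, $\alpha_i$ concerns only bus $i$, and $\mu_j^\pm$ concern only line $j$. We therefore choose them locally.
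\begin{itemize}
\item For $z\in\Lambda_i$ and $x\in X$, let $r_i(z,x)$ be the largest revenue $z\,(p_i^a-\alpha_i)$ over those $\alpha_i\in[0,p_i^a]$ that satisfy \eqref{busP}--\eqref{busC} to within $\epsilon$ when $u_i=x+\alpha_i$ and $\lambda_i^\pm=(z-c_i)_\pm$. If there is no such $\alpha_i$, let it be $-\infty$.
\item Let $s_j(w,y)=0$ if some $\mu_j^\pm\ge0$ satisfy \eqref{lineP}--\eqref{stat} to within $\epsilon$ when $\lambda_{\pi(j)}-\lambda_j=w$ and $f_j=y$. Otherwise let it be $-\infty$.
\end{itemize}
Each value comes from a linear program of constant size, so it can be found, together with the corresponding $\alpha_i$ or $\mu_j^\pm$, in constant time. Algorithm~\ref{alg} repeatedly folds the table of a leaf into the table of its parent.

\begin{algorithm}[H]
\caption{Leaf deletion}\label{alg}
\begin{algorithmic}
\For{$j=n,n-1,\dots,2$}
\State $i\gets\pi(j)$
\State For all $z\in\Lambda_i$ and $y\in Y$:
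\State \quad$m(z,y)\gets\max\limits_{z'\in\Lambda_j}\,[\,r_j(z',y)+s_j(z-z',y)\,]$
\State For all $z\in\Lambda_i$ and $x\in X$, simultaneously:
\State \quad$r_i(z,x)\gets\max\limits_{y\in Y,\;x-y\in X}[\,r_i(z,x-y)+m(z,y)\,]$
\EndFor
\State Maximize $r_1(z,0)$ over $z\in\Lambda_1$
\State Trace back the maximizers to obtain a grid solution
\end{algorithmic}
\end{algorithm}

\begin{remark}
The constant in \cite{ruhi} may depend on $B,\fl,\fu$, which determine $D$ and $F$. In the proof there it also depends on the assumed price range, whose role is played here by $C$. The statement in \cite{ruhi} does not list that range. A constant free of the prices exists too, for an uninteresting reason. By Lemma~\ref{lem:price}, one can solve \eqref{P} exactly by trying at most $n^n$ price vectors, each of which leaves a linear program in $(\alpha,f)$. This takes time bounded in terms of $B$ alone. The point of Theorem~\ref{thm:main} is that $K$ does not involve $n$ once $C$, $D$ and $F$ are fixed.
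\end{remark}

\section{Concluding Remarks}

Two features of the curtailment problem make the proof short. The profit is nondecreasing in the prices, and complementarity depends on the multipliers only through which of them vanish. Rounding that respects both needs almost no error analysis, and what remains is ordinary elimination on a tree. Like the original result, Theorem~\ref{thm:main} permits small violations of the constraints. It is natural to ask what running time is possible when exact feasibility is required.

\begin{thebibliography}{9}

\bibitem{ruhi}
N.~Azizan Ruhi, K.~Dvijotham, N.~Chen, and A.~Wierman, ``Opportunities for price manipulation by aggregators in electricity markets,'' \emph{IEEE Trans. Smart Grid}, vol.~9, no.~6, pp.~5687--5698, 2018. We refer to the June 2016 version, arXiv:1606.06510.

\bibitem{como}
G.~Como, F.~Fagnani, and L.~Massai, ``Equilibria in network constrained energy markets,'' arXiv:2206.08133, 2022.

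\bibitem{bienstock}
D.~Bienstock and G.~Mu\~noz, ``LP approximations to mixed-integer polynomial optimization problems,'' arXiv:1501.00288, 2015.

\bibitem{dvijotham}
K.~Dvijotham, M.~Chertkov, P.~Van Hentenryck, M.~Vuffray, and S.~Misra, ``Graphical models for optimal power flow,'' arXiv:1606.06512, 2016.

\bibitem{bertele}
U.~Bertel\`e and F.~Brioschi, \emph{Nonserial Dynamic Programming}. Academic Press, 1972.

\bibitem{lukes}
J.~A. Lukes, ``Efficient algorithm for the partitioning of trees,'' \emph{IBM J. Res. Develop.}, vol.~18, no.~3, pp.~217--224, 1974.

\bibitem{johnson}
D.~S. Johnson and K.~A. Niemi, ``On knapsacks, partitions, and a new dynamic programming technique for trees,'' \emph{Math. Oper. Res.}, vol.~8, no.~1, pp.~1--14, 1983.

\end{thebibliography}

\appendix[Proof of Theorem 1]

\begin{lemma}[Prices are offers]\label{lem:price}
Suppose $\gamma^*$ is finite. For every feasible point of \eqref{P} there is a feasible point with at least the same profit in which every price is one of the offers and
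\begin{equation}\label{mult}
\lambda_i^\pm=(\lambda_i-c_i)_\pm,\qquad \mu_j^\pm=(\lambda_{\pi(j)}-\lambda_j)_\pm .
\end{equation}
In particular, all its multipliers are at most $C$.
\end{lemma}

\begin{proof}
For $t\ge0$, the map
\[
\varphi_t(z)=\begin{cases}\min\{c_k: c_k\ge z\}, & z\le\cmax,\\ \cmax+t\,(z-\cmax), & z>\cmax,\end{cases}
\]
is nondecreasing and fixes every offer. Keep $\alpha$ and $f$, replace each $\lambda_i$ by $\varphi_t(\lambda_i)$, and define the multipliers by \eqref{mult}. Then \eqref{sign} and \eqref{stat} hold. Since $\varphi_t(z)>\varphi_t(z')$ forces $z>z'$, and $c_i=\varphi_t(c_i)$, a new multiplier is positive only if the old one was. So the new point is feasible.

Its profit $g(t)$ is affine in $t$, with slope
\[
\sum_i(\lambda_i-\cmax)_+(p_i^a-\alpha_i)\ge0 .
\]
As $g(t)\le\gamma^*<\infty$ for all $t\ge0$, the slope is zero. Hence $g(0)=g(1)$, which is at least the original profit because $\varphi_1(z)\ge z$. Take $t=0$.
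\end{proof}

\begin{lemma}[Upward rounding]\label{lem:round}
Suppose $\gamma^*$ is finite and $0<\epsilon\le1$. For every feasible point of \eqref{P} there is a grid solution with at least the same profit.
\end{lemma}

\begin{proof}
Start from the point given by Lemma~\ref{lem:price}. Round each $\lambda_i$ up into $\Lambda_i$, and reset $\lambda_i^\pm=(\lambda_i-c_i)_\pm$. Round each $f_j$ toward zero into $Y$. Leave $\alpha$ and $\mu^\pm$ unchanged, so that \eqref{sign} holds.

Each price rises by an amount in $[0,\epsilon)$. So the profit does not fall, and \eqref{stat} holds to within $\epsilon$.

Each $f_j$ and each $u_i$ moves by at most $D\delta\le\epsilon$. So \eqref{busP} and \eqref{lineP} hold to within $\epsilon$.

In each product in \eqref{busC} and \eqref{lineC}, one factor was zero before rounding. If it was the multiplier, it is still zero, because $c_i\in\Lambda_i$ and so rounding cannot carry $\lambda_i$ past $c_i$. If it was the slack, the product is now at most $(C+1)D\delta=\epsilon$ in absolute value, because every multiplier is at most $C+1$.
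\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:round}, grid solutions exist, and one of maximum profit has $\gamma\ge\gamma^*$ and is $\epsilon$-accurate. By the definitions of $r_i$ and $s_j$, finding one amounts to maximizing
\begin{equation}\label{sum}
\sum_{k=1}^n r_k\big(\lambda_k,(Bf)_k\big)+\sum_{j=2}^n s_j\big(\lambda_{\pi(j)}-\lambda_j,f_j\big)
\end{equation}
over the finitely many choices $\lambda_k\in\Lambda_k$, $f_j\in Y$. Every net outflow, in the tree or in a subtree, is a signed sum of at most $D$ elements of $Y$, and so lies in $X$.

We show by induction on $n$ that Algorithm~\ref{alg} maximizes \eqref{sum}, whatever the tables $r_k$ are. For $n=1$ the sum is $r_1(\lambda_1,0)$. For $n>1$, bus $n$ is a leaf. Let $i=\pi(n)$, and let $x$ be the net outflow of $i$ along the lines other than line $n$. The only terms of \eqref{sum} that contain $\lambda_n$ or $f_n$ are
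\[
r_i(\lambda_i,x-f_n)+r_n(\lambda_n,f_n)+s_n(\lambda_i-\lambda_n,f_n).
\]
Maximizing over $\lambda_n$ and then over $f_n$ turns them into the updated entry $r_i(\lambda_i,x)$ of the algorithm. What remains is \eqref{sum} for the tree without bus $n$. The stored maximizers extend an optimal choice for that tree to one for the whole tree, which completes the induction.

Finally, each $\Lambda_i$ has at most $L=(C+2)/\epsilon$ elements, while $|Y|\le(2F+1)/\delta$ and $|X|\le D(2F+1)/\delta$. Each initial table costs $O(L|X|)$ operations, and each deletion costs
\[
O\big(L^2|Y|+L|X||Y|\big)=O\big(D^3(C+1)^3(F+1)^2\epsilon^{-3}\big).
\]
There are $n$ tables and $n-1$ deletions, and tracing back takes $O(n)$ operations.
\end{proof}

\end{document}
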